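# The MLE can prefer more noise: re-entrant phase transitions for localization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood estimator (MLE) of a source position is usually described by a threshold: it succeeds below some noise level and fails above it. We ask whether such a threshold exists, for well sampled bandlimited kernels and white Gaussian noise. In general it does not. Any continuous family of symmetric distributions, indexed by the noise level, can be approximated by the error distributions of a single nonnegative kernel. In particular, success and failure can alternate any number of times. We then determine the extent of this phenomenon. When the target precision is a bounded number of pixels, the failure probability is approximately monotone for every kernel. When it is $k$ pixels, the MLE can succeed at one noise level and fail at a level smaller by a factor of order $\sqrt{\ln k}$, and this order is sharp.

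## 1. Introduction

A point source at an unknown position $\bar x\in\Omega=[-1,1]^D$ is observed through a known kernel $h$ on a grid $Z$. The data are
$$y=h(Z-\bar x)+\sigma\xi,\tag{1}$$
where $h(Z-x)=(h(z-x))_{z\in Z}$ and $\xi$ has independent standard Gaussian entries.

We take $h$ in the set $\mathcal{PW}(W)$ of nonzero real functions in $L^2(\mathbb R^D)$ with spectrum in $[-W,W]^D$. We sample at the Nyquist rate: $Z=\tau\mathbb Z^D$, with pixel size $\tau=\pi/W$. The norm of $h(Z-x)$ is then independent of $x$, and the MLE is
$$\hat x=\operatorname*{argmax}_{x\in\Omega}\ \langle h(Z-x),y\rangle.\tag{2}$$

**Applications** This model is used in time delay estimation and in single molecule microscopy. Munier, Soubies and Weiss [11] studied its *phase diagram*
$$(\sigma,r)\mapsto\mathbb P(\|\hat x-\bar x\|\le r).$$
They observed a transition from success to failure, and enclosed it between a sufficient and a necessary condition on $\sigma$. From these bounds they inferred that oversampling is beneficial. They also proposed to explore spatially unlocalized kernels.

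**The threshold picture and its limits** Speaking of a maximal admissible noise level presumes that smaller levels are admissible too. This holds for the best estimator, which is free to add noise to its data. The MLE has no such freedom, and two monotone bounds do not make the probability between them monotone. We therefore ask:

*If the MLE localizes the source at one noise level, does it still do so when the noise is reduced? More generally, which phase diagrams can occur?*

**Contributions and outline** The answers are stated in Section 4 and proved in the appendices.

(i) Up to an arbitrarily small error, symmetry and continuity in $\sigma$ are the only constraints on the law of $\hat x-\bar x$ (Theorem 4.1).

(ii) This holds even when the problem is easy. For the same kernels, applying (2) to a blurred copy of the data recovers the source.

(iii) If $Wr$ is bounded, a small failure probability at precision $r$ implies a small failure probability at precision $2r$ for all lower noise levels, whatever the kernel (Theorem 4.2).

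(iv) For large $Wr$, the largest ratio between a noise level where the MLE succeeds and one where it fails has order $\sqrt{\ln(Wr)}$ (Theorems 4.2 and 4.3).

**Notation** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_1$ for the first basis vector, and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The error is $\hat v=\hat x-\bar x$, and it lies in $V=[-2,2]^D$. A measure is *symmetric* if it is invariant under $v\mapsto-v$. The 1-Wasserstein distance is denoted by $\operatorname{dist}$. The letters $G,G',G_k$ denote independent complex variables with independent standard Gaussian real and imaginary parts. Constants $c,C>0$ may change from line to line.

## 2. A brief tour of threshold and monotonicity results

**Threshold effects** The breakdown of the MLE is classical in communication theory [20]. For oscillating waveforms, an intermediate ambiguity regime was identified in [19], and approximations of the thresholds were developed in [2, 9]. Merhav [10] computed wideband phase diagrams for rectangular pulses through an analogy with the random energy model. In these analyses, as in [11], performance deteriorates as the noise grows. We know of no earlier description of the possible diagrams, and of no example in model (1) where the MLE passes from success to failure as the noise decreases.

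**Non-monotone risk** Loog, Viering and Mey [8] showed that empirical risk minimizers can get worse with more data, and asked about correctly specified likelihoods. Sellke and Yin [16] proved monotonicity of the Kullback–Leibler risk of the MLE in several such models. That risk is monotone in our model too (Proposition 3.1), but we will see that it says little about the position error.

Several other reversals are known. Risk curves with prescribed ups and downs were built in [4] for linear regression, as functions of the number of features. Shrinking a convex constraint can increase the risk of least squares [1]. Adding noise can repair the MLE of a location parameter when the noise density is spiky [5]. In our examples the noise is Gaussian, the model is correct and fixed, and only $\sigma$ varies.

**Nuisance parameters** Our construction borrows the mechanism of Neyman and Scott [13]: maximizing over many nuisance parameters can bias the parameter of interest. Model (1) has no nuisance parameter, but the successive digits of $x$ can play that role.

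## 3. Preliminary facts

### 3.1. A stationary description

For $f,g\in\mathcal{PW}(W)$, the sampling theorem gives $\sum_{z\in Z}f(z)g(z)=\tau^{-D}\int fg$. Hence $\hat v$ maximizes, over $\Omega-\bar x$, the *score*
$$S_\sigma(v)=K(v)+\sigma X(v),\qquad K(v)=\tau^{-D}\int h(z)h(z-v)\,dz=\int\cos(\omega\cdot v)\,d\mu(\omega).\tag{3}$$
Here $\mu$ is an absolutely continuous measure on $[-W,W]^D$, and $X$ is a smooth centered stationary Gaussian process with covariance $K$. Set
$$d(v)=\|h(Z-v)-h(Z)\|=\sqrt{2K(0)-2K(v)}.$$
Then $d(v)>0$ for $v\ne0$. The position is therefore identifiable, and the MLE is almost surely unique by (T1) in Appendix A.

### 3.2. A monotone quantity

The following exchange argument is familiar from regularization theory.

**Proposition 3.1.** *For fixed $\xi$, the quantity $d(\hat v)$ is nondecreasing in $\sigma$.*

*Proof.* Let $\hat v,\hat v'$ be the errors at levels $\sigma>\sigma'$. They maximize $X-d^2/(2\sigma)$ and $X-d^2/(2\sigma')$. Adding the two optimality inequalities gives $(1/\sigma'-1/\sigma)(d(\hat v)^2-d(\hat v')^2)\ge0$. □

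Thus the success probability is monotone whenever the ball of radius $r$ is a sublevel set of $d$ in $V$.

### 3.3. Symmetry

**Proposition 3.2.** *For $\bar x=0$, the law of $\hat v$ is symmetric and weakly continuous in $\sigma$.*

*Proof.* The processes $S_\sigma(v)$ and $S_\sigma(-v)$ have the same law. Maximizers depend continuously on $\sigma$ at any level where the maximizer is unique. □

## 4. Main results

### 4.1. Kernels and failure probabilities

We call a kernel *regular* if it is a nonnegative even Schwartz function. We set
$$p(\sigma,r)=\sup_{\bar x\in\Omega}\mathbb P(\|\hat x-\bar x\|>r),$$
and let $p^*(\sigma,r)\le p(\sigma,r)$ be the infimum of the same quantity over all estimators.

### 4.2. The main results

The first result is a converse to Proposition 3.2.

**Theorem 4.1** (All symmetric laws occur). *Fix $I=[\sigma_-,\sigma_+]\subset(0,\infty)$, $\varrho\in(0,1]$ and $\eta>0$. Let $(\nu_\sigma)_{\sigma\in I}$ be a weakly continuous family of symmetric probability measures on $[-\varrho,\varrho]^D$. There exist $W$ and a regular kernel $h\in\mathcal{PW}(W)$ with the following properties for all $\sigma\in I$.*

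*(i) Whenever $\|\bar x\|_\infty\le1-\varrho$,*
$$\operatorname{dist}\big(\operatorname{law}(\hat x-\bar x),\nu_\sigma\big)\le\eta.$$

*(ii) Let $h_0$ be the part of $h$ with frequencies $\|\omega\|\le2$, and let $\tilde x$ maximize $\langle h_0(Z-x),y\rangle$ over $\Omega$. Then $\mathbb E\|\tilde x-\bar x\|^2\le\eta$ for all $\bar x\in\Omega$.*

For $\bar x=0$, the uniform closure of the attainable curves $\sigma\mapsto\operatorname{law}(\hat v)$ is therefore exactly the set of continuous curves of symmetric laws on $\Omega$.

The next theorem limits such behavior in terms of $Wr$, which is the precision measured in pixels, up to a factor $\pi$.

**Theorem 4.2** (Approximate monotonicity). *There is a constant $C$, depending only on $D$, such that the following holds for all $W$, all $h\in\mathcal{PW}(W)$, all $r>0$ and all $0<\sigma'<\sigma$.*

*(i) We have*
$$p(\sigma',2r)\le C(1+Wr)^D\,p(\sigma,r)^{1/16}.$$

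*(ii) If $p^*(\sigma,r)<1/4$, then*
$$p(\sigma',2r)\le C(1+Wr)^D\exp\Big(-\frac{\sigma^2}{64\,\sigma'^2}\Big).$$

*Both statements remain true if $\Omega$ is replaced by any compact set.*

A polynomial factor in $Wr$ is unavoidable in both bounds.

**Theorem 4.3** (Sharpness). *Fix $r\in(0,1/8]$. There are $c,C>0$, depending only on $D$ and $r$, such that for every $W\ge C$ some regular kernel $h\in\mathcal{PW}(W)$ satisfies, for all $\bar x\in\Omega$,*
$$\mathbb P(\|\hat x-\bar x\|\le1/4)\le CW^{-c}\qquad\text{at }\sigma=1,\tag{4}$$
$$\mathbb P(\|\hat x-\bar x\|>r)\le CW^{-c/\sigma^2}\qquad\text{at every }\sigma\ge C.\tag{5}$$

The three theorems are proved in Appendices D, E and F.

### 4.3. An informal proof

This section only explains the ideas.

**Intuitions behind Theorem 4.1** Take a kernel made of finitely many tones under a wide window. For large $N$, the angles $Nv_1,N^2v_1,\dots$ can be steered to nearly arbitrary values while $v$ barely moves. The MLE treats them as free nuisance parameters. If many independent groups of tones are used, the law of large numbers applies. The coarse position of the MLE is then decided by the *expected maximum* of the score over these hidden angles.

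This expected maximum can be smallest at the true position. Consider four tones with phases
$$u,\qquad\psi,\qquad\psi+3u,\qquad\psi+6u+\alpha,$$
where $u,\psi$ are hidden and $\alpha=0$ is the truth. Make the first tone much stronger than the others, but still weak compared with the noise. It then pins $u$ to a nearly uniform random value.

Maximizing over $\psi$ returns a noisy version of the envelope $|1+e^{3iu}+e^{i\alpha}e^{6iu}|$. The second moment of this envelope is $3$, and its fourth moment is $15+4\cos\alpha$. The mean of a noisy modulus is a concave function of the signal power, so the wrong value $\alpha=\pi$ is preferred.

Variants of this block contribute $(-1)^{j-1}\sigma^{1-2j}\cos\alpha$ for each $j\ge1$. Blocks can only be combined with positive weights. Because the signs alternate, this is enough to approximate any dependence on $\sigma$.

**Intuitions behind Theorems 4.2 and 4.3** The event that a distant point has a better score than the *true* position is monotone in $\sigma$. The MLE can survive this event only if a nearby point does better still. A ball containing few pixels rarely offers such a gain.

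Conversely, $k$ pixels can encode about $m=\ln k$ hidden angles. These produce a bias of order $m$ at $\sigma=1$, which fades as $\sigma$ grows. The fluctuations have order $\sigma\sqrt m$, so an informative signal of order $m$ remains usable until $\sigma\approx\sqrt m$.

### 4.4. Interpretations

**Tightness** Fix $r\le1/8$ and let $W\to\infty$. Theorem 4.2(ii) and Theorem 4.3 give
$$\sup\Big\{\frac{\sigma}{\sigma'}:\ h\in\mathcal{PW}(W),\ \ p(\sigma,r)<\tfrac14,\ \ p(\sigma',2r)>\tfrac34\Big\}\asymp\sqrt{\ln W}.\tag{6}$$
The same holds with $p^*(\sigma,r)$ in place of $p(\sigma,r)$. Hence (6) is also the worst-case noise margin that the MLE needs to be as reliable as the best estimator.

**Finite detectors** Theorems 4.1 and 4.3 also hold for least squares on a sufficiently large finite part of $Z$, which is the setting of [11]. See Remark B.1.

**What is not claimed** The kernels we construct are wide, oscillating and designed for the purpose. We do not claim that usual point spread functions behave this way. The exponents in Theorem 4.2 are not optimized, and we do not settle whether exact monotonicity always holds at subpixel precision.

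### 4.5. Notable consequences

**Phase diagrams** Let $\Pi(\sigma,r)$ be continuous on $I\times[0,\varrho]$ and nondecreasing in $r$, with $\Pi(\sigma,0)=0$ and $\Pi(\sigma,\varrho)=1$. Apply Theorem 4.1 to the radial laws with these distribution functions. It shows that $\Pi$ is a uniform limit of phase diagrams.

**More frames, finer pixels** Averaging $n$ independent frames replaces $\sigma$ by $\sigma/\sqrt n$. Choose $\nu_1=\delta_0$ and $\nu_{1/\sqrt2}=\frac12(\delta_a+\delta_{-a})$, with $a=\mathbf e_1/2$. For $\|\bar x\|_\infty\le1/2$, with probability above $0.99$, each of two frames locates the source accurately, while their joint MLE misses it by about a quarter of the field of view.

By (3), dividing the pixel size by an integer $k$ is equivalent to averaging $k^D$ frames. Oversampling thus improves the bounds of [11, Section 4.6], but it can turn an actual success into a failure.

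**PSF engineering** Simulating the MLE at the highest expected noise level does not, in general, validate a kernel at lower levels. It does so exactly under the sublevel set condition of Section 3.2, and approximately when the precision is a bounded number of pixels. For unlocalized kernels used at coarse precision, the whole range of noise levels has to be examined.

# Appendices

## A. Standard tools

**(T1)** A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, has almost surely a unique maximizer [7, Lemma 2.6]. The centered case suffices here, since our means come from shifts of the noise that preserve null sets.

**(T2)** Sudakov–Fernique [18, Theorem 7.2.11]: between two centered Gaussian processes, the one with smaller increment variances has the smaller expected supremum.

**(T3)** An $L$-Lipschitz function of independent standard Gaussian variables exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$. This applies to the supremum of a Gaussian process with variances at most $L^2$ [3, Chapter 5].

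**(T4)** Independent copies of a square-integrable random continuous function on a compact subset of Euclidean space satisfy the law of large numbers in the uniform norm. If the function has a square-integrable Lipschitz constant, they also satisfy the central limit theorem in that norm [6].

**(T5)** If $f$ depends on $n$ independent variables, and changing one of them changes $f$ by at most $C$, then $\ln\mathbb Ee^{t(f-\mathbb Ef)}\le nC^2t^2/8$ [3, Section 6.1].

**(T6)** For probability measures $P,P_0$ and bounded $f$, we have $\mathbb E_Pf\le\mathrm{KL}(P\|P_0)+\ln\mathbb E_{P_0}e^f$ [3, Chapter 4].

We also use Skorokhod's theorem to turn convergence in law into couplings.

## B. From tones to kernels

A *tone model* with $n$ hidden angles is a finite family of triples $(a_k,\omega_k,q_k)\in(0,\infty)\times\mathbb R^D\times\mathbb Z^n$. Tone $k$ has amplitude $a_k$ and phase $\omega_k\cdot v+q_k\cdot\theta$. The score of the model is
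$$T_\sigma(v,\theta)=\operatorname{Re}\sum_ka_k(a_k+\sigma G_k)\,e^{i(\omega_k\cdot v+q_k\cdot\theta)},\qquad\theta\in\mathbb T^n.$$
It is Lipschitz in $v$, and in $\theta$ for the sup distance, with constant
$$L_\sigma=\sum_ka_k(a_k+\sigma|G_k|)(\|\omega_k\|+\|q_k\|_1).$$
For an integer $Q\ge2$, put $\vartheta(\phi)=(\phi,Q\phi,\dots,Q^{n-1}\phi)$ and
$$T^*_\sigma(v)=\max_{\theta\in\mathbb T^n}T_\sigma(v,\theta),\qquad T^Q_\sigma(v)=\max_{\phi\in\mathbb T}T_\sigma(v,\vartheta(\phi)).$$

**Lemma B.1.** *We have $T^*_\sigma-2\pi L_\sigma/Q\le T^Q_\sigma\le T^*_\sigma$.*

*Proof.* Given $\theta$, set $\phi_1=\theta_1$. Choose successively $\phi_l$ with $|\phi_l-\phi_{l-1}|\le\pi Q^{1-l}$ and $Q^{l-1}\phi_l=\theta_l$ modulo $2\pi$. Then $Q^{l-1}|\phi_n-\phi_l|\le\pi/(Q-1)\le2\pi/Q$. So $\vartheta(\phi_n)$ is within $2\pi/Q$ of $\theta$. □

**Lemma B.2.** *Fix a tone model, integers $Q\ge2$ and $N\ge1$, numbers $\sigma_+,\delta>0$, and*
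$$W\ge1+\max_k\big(\|\omega_k\|+NQ^{n-1}\|q_k\|_1\big).$$
*There are a regular kernel $h\in\mathcal{PW}(W)$ and a coupling of its process $X$ with $(G_k)$ such that, with probability at least $1-\delta$,*
$$T^Q_\sigma(\hat v)\ge T^Q_\sigma(v)-\pi L_\sigma/N-1\tag{B.1}$$
*for all $\sigma\le\sigma_+$, all $\bar x\in\Omega$, and all $v$ with $v+[-\frac\pi N,\frac\pi N]\mathbf e_1\subset\Omega-\bar x$.*

*Proof.* The process $\tilde T_\sigma(v)=T_\sigma(v,\vartheta(Nv_1))$ equals $K_0+\sigma X_0$, where $X_0$ is centered, stationary and Gaussian with covariance
$$K_0(v)=\sum_ka_k^2\cos(\tilde\omega_k\cdot v),\qquad\tilde\omega_k=\omega_k+N\Big(\sum_lq_{k,l}Q^{l-1}\Big)\mathbf e_1.$$
After merging terms, $K_0$ is a constant plus $\sum_{l\ge1}b_l^2\cos(\varpi_l\cdot v)$, where $b_l>0$ and the frequencies $\pm\varpi_l$ are distinct and nonzero.

Let $g$ be a regular function with unit $L^2$ norm and spectrum in the unit ball. For $R>1$, define
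$$h(z)=(\tau/R)^{D/2}g(z/R)\Big(b_0+\sqrt2\sum_{l\ge1}b_l\cos(\varpi_l\cdot z)\Big),\qquad b_0=\sqrt2\sum_{l\ge1}b_l.\tag{B.2}$$
This kernel is regular and belongs to $\mathcal{PW}(W)$. For large $R$, its spectral components around $0$ and $\pm\varpi_l$ are disjoint. With $\rho=g\star g$, this gives
$$K(v)=\rho(v/R)\Big(b_0^2+\sum_{l\ge1}b_l^2\cos(\varpi_l\cdot v)\Big).$$

As $R\to\infty$, the function $K-K(0)$ converges locally uniformly to $K_0-K_0(0)$, and $K''$ stays bounded. Convergence of covariances and Kolmogorov's tightness criterion show that $X-X(0)$ converges in law to $X_0-X_0(0)$ in $C(V)$. For every large $R$, we can thus couple the processes so that, with probability at least $1-\delta$,
$$\sup_{\sigma\le\sigma_+}\sup_V\big|S_\sigma-S_\sigma(0)-\tilde T_\sigma+\tilde T_\sigma(0)\big|\le\tfrac12.\tag{B.3}$$

Let $\phi$ attain $T^Q_\sigma(v)$. The segment around $v$ contains a point $v'$ with $Nv'_1=\phi$ modulo $2\pi$. Since $S_\sigma(\hat v)\ge S_\sigma(v')$,
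$$T^Q_\sigma(\hat v)\ge\tilde T_\sigma(\hat v)\ge\tilde T_\sigma(v')-1\ge T^Q_\sigma(v)-\pi L_\sigma/N-1.\qquad\square$$

**Remark B.1.** The kernel (B.2) is a Schwartz function. Discarding the pixels outside a growing cube therefore changes the least squares objective, up to an additive constant, by a function whose expected sup norm tends to zero, uniformly in $\bar x$ and $\sigma\le\sigma_+$. This error can be absorbed in (B.3). The same applies to the estimator $\tilde x$ in Section D.4.

## C. A block of four tones

Fix an integer $j\ge1$ and $b,\epsilon>0$. A *block* has hidden angles $u,\psi$, amplitudes $(\epsilon b,\epsilon,\epsilon,\epsilon)$ and phases
$$u,\qquad\psi,\qquad\psi+3u,\qquad\psi+3ju+\alpha.$$
For $z\in\mathbb C^4$, define
$$f(z)=\max_u\Big[b\operatorname{Re}(z_0e^{iu})+\big|z_1+z_2e^{3iu}+z_3e^{3iju}\big|\Big],\qquad\Psi(z)=\mathbb Ef\big(z+(G_0,\dots,G_3)\big).$$
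The expected maximum of the score of the block over $(u,\psi)$ is
$$\epsilon\sigma\,\Psi\big(t(b,1,1,e^{i\alpha})\big),\qquad t=\epsilon/\sigma.\tag{C.1}$$

**Lemma C.1.** *For every $j\ge1$, there are $b,\gamma>0$ and a polynomial $P$ such that, uniformly in $\alpha$ as $t\to0$,*
$$\Psi\big(t(b,1,1,e^{i\alpha})\big)=P(t)+(-1)^{j-1}\gamma\,t^{2j}\cos\alpha+O(t^{2j+1}).$$

*Proof.* The function $\Psi$ is smooth. For all $u,\psi$, it is invariant under
$$z\mapsto\big(z_0e^{iu},\,z_1e^{i\psi},\,z_2e^{i(\psi+3u)},\,z_3e^{i(\psi+3ju)}\big).$$
Hence a monomial $z^p\bar z^{p'}$ can occur in its Taylor expansion at $0$ only if $s=p-p'$ satisfies
$$s_1+s_2+s_3=0,\qquad s_0+3s_2+3js_3=0.$$
Writing $k=s_2+js_3$, we get $s=(-3k,\ (j-1)s_3-k,\ k-js_3,\ s_3)$. The degree of the monomial is therefore at least
$$\|s\|_1\ge2j|s_3|+|k|.$$

A monomial contributes a term depending on $\alpha$ only if $s_3\ne0$. Up to degree $2j$, this leaves only $z_1^{j-1}\bar z_2^{\,j}z_3$ and its conjugate. They have the same real coefficient $\kappa(b)$, because $\Psi$ is real and $\Psi(\bar z)=\Psi(z)$. Together they contribute $2\kappa(b)t^{2j}\cos\alpha$. It remains to find the sign of $\kappa(b)$ for large $b$.

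To compute $\kappa(b)$, we may set $z_0=0$ in $\Psi$ and subtract the constant $b\,\mathbb E|G_0|$. We have
$$0\le f(z)-b|z_0|\le|z_1|+|z_2|+|z_3|.$$
For $z_0\ne0$, this difference converges as $b\to\infty$ to $|z_1+z_2\zeta+z_3\zeta^j|$, where $\zeta=e^{-3i\arg z_0}$. Taylor coefficients of a Gaussian convolution are Gaussian integrals against Hermite polynomials. By dominated convergence, $\kappa(b)$ tends to the coefficient of $z_1^{j-1}\bar z_2^{\,j}z_3$ in
$$\mathbb E\,\mathcal R\big(|z_1+z_2\zeta+z_3\zeta^j|^2\big),\qquad\mathcal R(s)=\mathbb E|\sqrt s+\sqrt3\,G|,$$
where $\zeta$ is uniform on the unit circle.

The formula for the mean of the Rice distribution [15] gives
$$\mathcal R(s)=\sum_{k\ge0}r_ks^k,\qquad r_k=\sqrt{\frac{3\pi}2}\ \frac{(-1/2)_k}{(k!)^2}\Big(-\frac16\Big)^k,$$
where $(\cdot)_k$ is the rising factorial. For $k\ge1$, the sign of $r_k$ is $(-1)^{k-1}$. The coefficient of our monomial in $|z_1+z_2\zeta+z_3\zeta^j|^{2j}$ is $j\zeta^j\bar\zeta^j=j$. Thus $\kappa(b)\to jr_j$, and any sufficiently large $b$ works. □

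## D. Proof of Theorem 4.1

### D.1. Prescribing the expected maximum

We single out one hidden angle $w$, call the others $\theta$, and write
$$\bar T(v,w,\sigma)=\mathbb E\max_\theta T_\sigma(v,w,\theta).$$

**Lemma D.1.** *Let $F\in C(V\times\mathbb T\times I)$ satisfy $F(-v,-w,\sigma)=F(v,w,\sigma)$, and let $\delta>0$. There are a tone model, a number $\lambda>0$ and a function $\varphi\in C(I)$ such that $|\lambda\bar T+\varphi-F|\le\delta$ everywhere. All tones of the model have $q_k\ne0$.*

*Proof.* Let $\mathcal C$ be the uniform closure of the functions $\lambda\bar T+\varphi$ obtained from models with all $q_k\ne0$. Juxtaposing two models that share $w$ and no other hidden angle adds their functions $\bar T$. By repeating models and approximating weights by rationals, we see that $\mathcal C$ is a closed convex cone.

Take a block with $\alpha=\omega\cdot v+kw$, where $\omega\in\mathbb R^D$ and $k\in\mathbb Z$. Use (C.1) and Lemma C.1 with $\lambda=1/(\gamma\epsilon^{2j+1})$, and let $\epsilon\to0$. With $s=-\sigma^{-2}$, we obtain
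$$\sigma^{-1}s^{j-1}\cos(\omega\cdot v+kw)\in\mathcal C\qquad\text{for all }j\ge1.$$

Polynomials in $s$ with nonnegative coefficients are dense in $C(I)$. This fact is known (see [14]) and has a short proof. Their closure is stable under sums and products. It contains $-1$, the uniform limit of $(1+\sigma_-^2s)^n-1$. It therefore contains all polynomials.

Consequently $\mathcal C$ contains $f(\sigma)\cos(\omega\cdot v+kw)$ for every $f\in C(I)$. By the Stone–Weierstrass theorem and symmetrization in $(v,w)$, finite sums of these functions approximate $F$. □

### D.2. Parametrizing the target laws

**Lemma D.2.** *There is a continuous map $(\sigma,w)\mapsto\chi_\sigma(w)\in(-\varrho,\varrho)^D$, odd in $w$, such that $\operatorname{dist}(\operatorname{law}\chi_\sigma(U),\nu_\sigma)\le\eta/2$ for all $\sigma\in I$, where $U$ is uniform on $\mathbb T$.*

*Proof.* Cover $[-\varrho,\varrho]^D$ by finitely many open balls of radius $\eta/4$, with centers $x_i$ in the open cube. Let $(f_i)$ be a subordinate continuous partition of unity. The weights $m_i(\sigma)=\int f_i\,d\nu_\sigma$ are continuous. The measure $\sum_im_i(\sigma)\delta_{x_i}$ is within $\eta/4$ of $\nu_\sigma$, and so is its symmetrization.

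This symmetrization is the law of an odd step function of $U$, equal to $x_i$ on consecutive subintervals of $(0,\pi)$ of lengths $\pi m_i(\sigma)$. Average the step function over a short centered window. The result is odd, jointly continuous, and takes values in the open cube. It differs from the step function only near a bounded number of jumps, so a short enough window adds at most $\eta/4$ to the distance. □

### D.3. Drawing a uniform angle

A *pair* consists of two tones of amplitude $\epsilon$ with phases $\psi$ and $\psi+w$. The maximum of its score over $\psi$ is $\epsilon\sigma Y(w,\epsilon/\sigma)$, where
$$Y(w,t)=|t+G+(t+G')e^{iw}|.$$
This function has a square-integrable Lipschitz constant on $\mathbb T\times[0,1]$. Also $\mathbb EY(w,t)=\sqrt\pi+O(t^2)$ uniformly in $w$, because $z\mapsto\mathbb E|z+\sqrt2G|$ is smooth and even.

Take $m^6$ pairs with separate angles $\psi$, and set $\epsilon=1/(\lambda m^2)$. Their total maximized score, multiplied by $\lambda/m$, is $\sigma m^{-3}\sum_lY_l(w,\epsilon/\sigma)$. Since $m^3\epsilon^2\to0$, (T4) gives
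$$\sigma m^{-3}\sum_{l\le m^6}Y_l(w,\epsilon/\sigma)-\sigma m^3\sqrt\pi\ \Longrightarrow\ \sigma\,\Xi(w)\qquad\text{in }C(\mathbb T\times I).\tag{D.1}$$
Here $\Xi$ is the centered stationary Gaussian process with the covariance of $Y(\cdot,0)$.

For $w\ne w'$, the centered variable $Y(w,0)-Y(w',0)$ is not almost surely zero. By (T1), $\Xi$ has a unique maximizer $U$. By stationarity, $U$ is uniform.

### D.4. Concluding the proof

*Proof of (i).* Fix $\delta>0$ and apply Lemma D.1 to
$$F(v,w,\sigma)=-\|v-\chi_\sigma(w)\|^2.$$
Form a tone model $T$ from the following components, which share no hidden angle except $w$:

- $m$ copies of the model given by Lemma D.1;
- the $m^6$ pairs of Section D.3;
- $D$ *pilot* tones, with amplitude $A=m^{1/4}$ and phases $v_1,\dots,v_D$.

The pilot score divided by $m$ tends to zero. Apply (T4) to the first component and (D.1) to the second. For large $m$, we can couple $T$ with $\Xi$ so that, with probability at least $1-\delta$,
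$$\Big|\frac\lambda m\max_\theta T_\sigma(v,w,\theta)+\varphi_m(\sigma)-F(v,w,\sigma)-\sigma\Xi(w)\Big|\le2\delta\tag{D.2}$$
for all $(v,w,\sigma)$, where $\varphi_m$ is deterministic. Fix such an $m$ with $2\lambda/m\le\delta$ and $9D\sigma_+/A\le\eta$.

Next take $Q=N$ so large that $3\pi L_{\sigma_+}/N\le1$ with probability at least $1-\delta$. We also require the compact range of $\chi$ to be at distance at least $\pi/N$ from the boundary of $[-\varrho,\varrho]^D$. Let $h$ be given by Lemma B.2.

Suppose $\|\bar x\|_\infty\le1-\varrho$. By Lemmas B.1 and B.2, with probability at least $1-3\delta$, we have both (D.2) and
$$T^*_\sigma(\hat v)\ge T^*_\sigma(\chi_\sigma(U))-2.$$
Let $w$ be the distinguished angle at a point attaining $T^*_\sigma(\hat v)$. Then
$$-\|\hat v-\chi_\sigma(w)\|^2+\sigma\Xi(w)\ge\sigma\Xi(U)-5\delta.$$
Since $\Xi(w)\le\Xi(U)$, it follows that $\|\hat v-\chi_\sigma(U)\|\le E_\delta$, where
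$$E_\delta=\sqrt{5\delta}+\sup\big\{\|\chi_\sigma(w)-\chi_\sigma(U)\|:\ \sigma\in I,\ \Xi(w)\ge\Xi(U)-5\delta/\sigma_-\big\}.$$

The law of $\Xi$ does not depend on $\delta$, and its maximizer is unique. Bounded convergence gives $\mathbb EE_\delta\to0$ as $\delta\to0$. If $\delta$ is chosen small enough at the outset, then
$$\mathbb E\|\hat v-\chi_\sigma(U)\|\le\mathbb EE_\delta+9\sqrt D\,\delta\le\eta/2.$$
Together with Lemma D.2, this proves (i).

*Proof of (ii).* Every tone other than the pilots has $q_k\ne0$. We may therefore take $Q=N$ large enough that all these tones satisfy $\|\tilde\omega_k\|\ge3$. Then $h_0$ retains exactly the constant and pilot terms of (B.2).

The score defining $\tilde x$ is thus $K_1+\sigma X_1$, where $X_1$ has covariance
$$K_1(v)=\rho(v/R)\Big(b_0^2+A^2\sum_{i=1}^D\cos v_i\Big).$$
The bracket is positive, $\rho\le1$, and $1-\cos s\ge s^2/3$ for $|s|\le2$. Hence $K_1(0)-K_1(v)\ge A^2\|v\|^2/3$ on $V$.

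For large $R$, we also have $\mathbb E(X_1(v)-X_1(v'))^2\le2A^2\|v-v'\|^2$. Comparison with a linear process through (T2) gives $\mathbb E\sup_V(X_1-X_1(0))\le3AD$. Comparing the scores at $\tilde x$ and $\bar x$ yields
$$\mathbb E\|\tilde x-\bar x\|^2\le9D\sigma_+/A\le\eta.\qquad\square$$

## E. Proof of Theorem 4.2

In this appendix, constants depend only on $D$. Fix $\bar x$ and put
$$H(v)=h(Z-\bar x-v)-h(Z-\bar x),\qquad\Delta(v)=\langle H(v),\xi\rangle,$$
$$\mathcal F=\{v\in\Omega-\bar x:\ \|v\|>2r\}.$$
Then $\|H(v)-H(v')\|=d(v-v')$. At noise level $\sigma'$, the MLE satisfies
$$\sigma'\Delta(\hat v)\ge d(\hat v)^2/2.\tag{E.1}$$

### E.1. A local estimate

A *cell* is a cube of side $1/(DW)$. A ball of radius $2r$ is covered by at most $C(1+Wr)^D$ cells.

**Lemma E.1.** *For every cell $\mathcal Q$, every $s>0$ and every $a\ge0$,*
$$\mathbb P\big(\exists v\in\mathcal Q:\ s/2<d(v)\le s,\ \ \Delta(v)\ge a\,d(v)\big)\le Ce^{-15a^2/32}.$$

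*Proof.* Let $B=(\int\omega\omega^Td\mu)^{1/2}$. For $v,v'\in\mathcal Q$, we have $|\omega\cdot(v-v')|\le1$ on the support of $\mu$. By (3),
$$\tfrac{11}{12}\|B(v-v')\|^2\le d(v-v')^2\le\|B(v-v')\|^2.$$
On $E=\mathcal Q\cap\{s/2<d\le s\}$, this gives $\|B(v-v')\|\le3s$ and
$$\Big\|\frac{H(v)}{d(v)}-\frac{H(v')}{d(v')}\Big\|\le\frac4s\|B(v-v')\|.$$
By (T2), $\mathbb E\sup_E\Delta/d\le12\sqrt D$. By (T3), the probability in the statement is at most $\exp(-(a-12\sqrt D)_+^2/2)$. □

### E.2. Proof of (i)

Rescale $h$ so that $\sigma=1$. We may assume $p(1,r)<e^{-4}$. Fix any $u\ge4$ with $p(1,r)\le e^{-u}$, and let $\Lambda=\Delta-d^2/2$ be the log-likelihood ratio.

*Distant points are well separated.* For $v\in\mathcal F$, the MLE provides a test between $\bar x$ and $\bar x+v$ with both error probabilities at most $e^{-u}$. The smallest possible average error is $\Phi(-d(v)/2)$, where $\Phi$ is the normal distribution function. Since $\Phi(-\sqrt u)\ge e^{-u}$ for $u\ge4$, we obtain
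$$d(v)^2\ge4u\qquad\text{for all }v\in\mathcal F.\tag{E.2}$$

*Distant points rarely win by a large margin.* Suppose $\Lambda(v)\ge u$ and $s/2<d(v)\le s$, where $s=2^i\sqrt u$ and $i\in\mathbb Z$. Then
$$\frac{\Delta(v)}{d(v)}\ge\frac u{d(v)}+\frac{d(v)}2\ge\sqrt u\,\max(\sqrt2,\,2^{-i},\,2^{i-2}).$$
Summing Lemma E.1 over $i$ and over cells gives
$$\mathbb P\Big(\max_{\|v\|\le r}\Lambda\ge u\Big)\le C(1+Wr)^De^{-15u/16}.$$
If $\sup_{\mathcal F}\Lambda\ge u$, then either this event occurs or the MLE at level $1$ has error larger than $r$. Hence
$$\mathbb P\Big(\sup_{\mathcal F}\Lambda\ge u\Big)\le C(1+Wr)^De^{-15u/16}.\tag{E.3}$$

*Removing the margin.* We push the noise outward through the faces of a polyhedron, in the spirit of Nazarov's Gaussian perimeter argument [12]. Let $\mathcal F_0\subset\mathcal F$ be finite, and project $\xi$ onto the span of the vectors $H(v)$, $v\in\mathcal F_0$. Set
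$$w_v=H(v)/d(v)^2,\qquad J(\xi)=\max_{v\in\mathcal F_0}\langle\xi,w_v\rangle,$$
and let $v(\xi)$ attain the maximum, with ties broken in a fixed order.

If $J>3/4$, then $\max_{\mathcal F_0}\Lambda\ge u$ by (E.2). On the set $E=\{1/2<J\le3/4\}$, define
$$\Theta(\xi)=\xi+u\,w_{v(\xi)}.$$
We have $\langle\xi-\xi',w_{v(\xi)}-w_{v(\xi')}\rangle\ge0$, so $\Theta$ is injective. Being a piecewise translation, it preserves Lebesgue measure. At the noise value $\Theta(\xi)$, with $v=v(\xi)$,
$$\Lambda(v)=d(v)^2\big(J(\xi)-\tfrac12\big)+u\ge u.$$
Moreover, by (E.2),
$$\tfrac12\|\Theta(\xi)\|^2-\tfrac12\|\xi\|^2=uJ(\xi)+\frac{u^2}{2d(v)^2}\le\frac{7u}8.$$
Thus $\mathbb P(E)\le e^{7u/8}\,\mathbb P(\max_{\mathcal F_0}\Lambda\ge u)$.

Let $\mathcal F_0$ increase to a dense subset of $\mathcal F$. With (E.3), we get
$$\mathbb P\big(\exists v\in\mathcal F:\ \Delta(v)>d(v)^2/2\big)\le C(1+Wr)^De^{-u/16}.$$
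By (E.1), this event contains $\{\hat v\in\mathcal F\}$ at every level $\sigma'<1$. Letting $e^{-u}$ decrease to $p(1,r)$ proves (i). □

### E.3. Proof of (ii)

This part is a change of measure followed by the usual peeling argument [17]. By assumption, there is an estimator $\tilde x$ such that, at level $\sigma$, the events $E_x=\{\|\tilde x-x\|\le r\}$ satisfy $\mathbb P_x(E_x)\ge3/4$ for all $x\in\Omega$.

For $v\in\mathcal F$, the laws at $\bar x$ and $\bar x+v$ are at total variation distance at least $1/2$. Pinsker's inequality gives $d(v)\ge\sigma$.

For any $x\in\Omega$, the Cauchy–Schwarz inequality gives
$$(3/4)^2\le\mathbb P_{\bar x}(E_x)\exp\big(d(x-\bar x)^2/\sigma^2\big).$$
Events $E_x$ whose centers are more than $2r$ apart are disjoint. Taking a maximal separated family, we see that $\{v\in\Omega-\bar x:d(v)\le s\}$ is covered by at most $2e^{s^2/\sigma^2}$ balls of radius $2r$.

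Put $\kappa=\sigma/\sigma'$. In view of (E.1), apply Lemma E.1 with $s=2^i\sigma$ and $a=s/(4\sigma')$ for $i\ge0$. This gives
$$\mathbb P(\hat v\in\mathcal F)\le C(1+Wr)^D\sum_{i\ge0}\exp\Big(4^i-\frac{15}{512}4^i\kappa^2\Big).$$
For $\kappa\ge9$, each exponent is at most $-4^i\kappa^2/64$, which proves (ii). For $\kappa<9$, the claim is trivial after enlarging $C$. □

## F. Proof of Theorem 4.3

In this appendix, constants depend only on $D$ and $r$, and $m$ is a large integer.

### F.1. The kernel

Take the block of Lemma C.1 with $j=2$ and $\alpha=2\pi v_1$. Let $\bar s(\alpha)$ be its expected maximum (C.1) at $\sigma=1$. By that lemma, we can fix $\epsilon$ so small that
$$4\beta:=\min_{|\alpha|\le\pi/2}\big(\bar s(\pi)-\bar s(\alpha)\big)>0.$$

The model consists of $m$ copies of this block, with hidden angles $(u_1,\psi_1,\dots,u_m,\psi_m)$, and $D$ pilot tones with amplitude $A=\sqrt{\beta m}$ and phases $v_1,\dots,v_D$. The pilots contribute the signal $A^2\sum_i\cos v_i$, and a noise term bounded by $\sigma A\sum_{i\le D}|G_i|$.

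By (T3), there is a constant $C_1$ such that
$$\mathbb P(L_1>C_1m)\le e^{-cm}.\tag{F.1}$$
Fix an integer $Q\ge\max(2,2\pi C_1/\beta)$. We apply Lemma B.2 with $N=m$, $\sigma_+=\sqrt m$ and $\delta=e^{-m}$. The required bandwidth is at most $1+2\pi+7mQ^{2m-1}\le e^{C_2m}$. Given $W$, we therefore choose $m=\lfloor\ln W/C_2\rfloor$.

The set $\Omega-\bar x$ contains $[0,1]\mathbf e_1$ or $[-1,0]\mathbf e_1$. We treat the first case. The second follows by reflecting the comparison points.

### F.2. Failure at $\sigma=1$

Let $\Sigma(v_1)$ be the sum of the $m$ block scores, each maximized over its own hidden angles. Its mean is $m\bar s(2\pi v_1)$, and it is $C\sqrt m$-Lipschitz in the Gaussian variables. When $L_1\le C_1m$, both $\Sigma$ and its mean are $Cm$-Lipschitz in $v_1$.

Apply (T3) on a fixed, sufficiently fine net of $[-2,2]$. With probability at least $1-Ce^{-cm}$, we have $L_1\le C_1m$, inequality (B.1), and
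$$\sup_{|v_1|\le2}|\Sigma(v_1)-m\bar s(2\pi v_1)|\le\frac{\beta m}2,\qquad A\sum_{i\le D}|G_i|\le\frac{\beta m}4.$$
On this event, every $v$ with $\|v\|\le1/4$ satisfies
$$T_1^*(\mathbf e_1/2)-T_1^*(v)\ge\big(4-1-\tfrac12-\tfrac18\big)\beta m\ge2\beta m.$$
The three losses come from the block fluctuations, the pilot noise and the pilot signal.

On the other hand, Lemma B.1 and (B.1) give
$$T_1^*(\hat v)\ge T_1^*(\mathbf e_1/2)-\beta m-\pi C_1-1.$$
For large $m$, this forces $\|\hat v\|>1/4$, which proves (4).

### F.3. Success at larger noise levels

Substitute $\theta=\vartheta(\phi)$, and write the total score of the blocks as $K_b(v_1,\phi)+\sigma X_b(v_1,\phi)$. For a closed interval $J$ of length $r/4$, set
$$M_t(J)=\max_{J\times\mathbb T}\,(tK_b+X_b).$$
By stationarity, $\mu_0=\mathbb EM_0(J)$ does not depend on $J$.

**Lemma F.1.** *For all $t\ge0$, we have $\mu_0\le\mathbb EM_t(J)\le\mu_0+C_3mt^2$.*

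*Proof.* The first tone distinguishes different values of $\phi$. At fixed $\phi$, the fourth tone distinguishes different points of $J$. By (T1), the maximum is attained at a unique point $P_t$. The law of $X_b$ is invariant under shifts of $\phi$, so the angular coordinate of $P_0$ is uniform and independent of its first coordinate.

Every block tone has a positive integer frequency in $\phi$. Thus $K_b(v_1,\cdot)$ has mean zero, and $\mathbb EK_b(P_0)=0$. Evaluating the objective at $P_0$ proves the lower bound.

For the upper bound, write a uniform angle as
$$\phi=2\pi\Big(\sum_{i=1}^{2m}d_iQ^{-i}+d_{2m+1}Q^{-2m}\Big),$$
with independent uniform digits $d_1,\dots,d_{2m}$ and an independent $d_{2m+1}$ uniform on $[0,1)$. Changing $d_i$ moves $Q^{l-1}\phi$ by at most $2\pi Q^{l-i}$ if $l\le i$, and by a multiple of $2\pi$ if $l>i$. The displacements of the hidden angles therefore sum to at most $4\pi$.

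Each hidden angle occurs in only one block, so $K_b$ changes by at most a constant. By (T5), applied conditionally on the first coordinate of $P_0$,
$$\ln\mathbb Ee^{tK_b(P_0)}\le Cmt^2.$$

The process $tK_b+X_b$ is obtained from $X_b$ by replacing each $G_k$ with $G_k+ta_k$. By data processing, the relative entropy of the law of $P_t$ with respect to that of $P_0$ is at most $\frac{t^2}2\sum_ka_k^2\le Cmt^2$. Now (T6) gives $t\,\mathbb EK_b(P_t)\le C_3mt^2$. We conclude with $M_t(J)\le M_0(J)+tK_b(P_t)$. □

Put $\Gamma=\beta r^2m/48$. Let $C\le\sigma\le\sqrt m$, where $C\ge1$ is large enough to ensure $C_3m/\sigma\le\Gamma$. Cover $[-2,2]$ by a bounded number of intervals of length $r/4$, one of which is $J_0=[r/4,r/2]$.

The variable $\sigma M_{1/\sigma}(J)$ is $C\sigma\sqrt m$-Lipschitz in the Gaussian variables. By Lemma F.1, (T3) and (F.1), the following statements hold together with probability at least $1-Ce^{-cm/\sigma^2}$:

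- $-\Gamma\le\sigma M_{1/\sigma}(J)-\sigma\mu_0\le2\Gamma$ for every interval of the cover;
- the pilot noise is bounded by $\Gamma$;
- $L_1\le C_1m$, and (B.1) holds.

The pilot signal is at least $A^2(D-r^2/8)$ on $J_0\mathbf e_1$. It is at most $A^2(D-r^2/3)$ at every $v\in V$ with $\|v\|>r$. These two values differ by $10\Gamma$. Let $v^*\in J_0\mathbf e_1$ correspond to the maximizer in $M_{1/\sigma}(J_0)$. Then
$$T^Q_\sigma(v^*)-T^Q_\sigma(v)\ge10\Gamma-3\Gamma-2\Gamma=5\Gamma\qquad\text{for all }v\in V\text{ with }\|v\|>r.$$

Since $L_\sigma\le\sigma L_1$, inequality (B.1) gives, for large $m$,
$$T^Q_\sigma(v^*)-T^Q_\sigma(\hat v)\le\pi C_1\sqrt m+1<5\Gamma.$$
Hence $\|\hat v\|\le r$. As $m\asymp\ln W$, this proves (5) for $\sigma\le\sqrt m$. For $\sigma>\sqrt m$, the bound is trivial after enlarging $C$. □
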